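\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Hypoelliptic diffusions: the number of particles needed\\ for filtering from partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observed hypoelliptic diffusions are often fitted by running a particle filter on a Gaussian discretization. The discretization is justified by a vanishing time step, whereas the known error bounds for the filter keep the step fixed. We determine how the number $K$ of particles must grow with the number $n$ of observations on a fixed interval. The models have $p$ hidden rough coordinates, which enter the observed equation linearly and do not affect the noise. For $p=1$ the filter is consistent if and only if $K\to\infty$. For $p\ge2$ it is consistent if and only if $K/n\to\infty$, and this holds for a large class of resampling rules. With multinomial resampling and $K$ proportional to $n$, every limit solves the Kushner--Stratonovich equation with an added Fleming--Viot noise, whose rate is $2+\sqrt3$ times the neutral rate in every model. With $K$ fixed, the filter follows one path of the unconditioned hidden dynamics. If the noise is integrated twice or more before it is observed, the filter diverges exponentially unless $K$ grows at least like a power of $n$. Finally, for one integration, looking ahead by about $0.38\log n$ observations makes any $K\to\infty$ sufficient for every $p$.
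\end{abstract}

\section{Introduction}

Many systems are recorded through a coordinate on which no noise acts directly. Examples are the membrane potential of a neuron with fluctuating conductances and the position of a particle under random forces. They lead to hypoelliptic stochastic differential equations
\begin{equation}\label{model}
\left\{\begin{array}{lcl}
dV_t&=&a(V_t,U_t)\,dt,\\
dU_t&=&A(V_t,U_t)\,dt+\Gamma\,dB_t,
\end{array}\right.
\end{equation}
where the smooth coordinate $V_t\in\R$ is observed without error at the times $i\Delta$, and the rough coordinates $U_t\in\R^p$ are hidden.

Inference has to deal with the hidden path. Pokern et al.\ (2009) use a Gibbs sampler, and Samson and Thieullen (2012) use differences of $V$ when $a(v,u)=u$. Ditlevsen and Samson (2019) allow general $a$ and $p$. They derive a Gaussian transition density from a higher order scheme, impute $U$ by a particle filter, and insert the result in a stochastic EM algorithm. Their deviation inequality, which goes back to Ditlevsen and Samson (2014), shows that the filter converges as the number $K$ of particles grows. Its constants depend on $\Delta$ and on the number $n$ of observations. It therefore does not say how many particles are needed when $\Delta\to0$, which is the regime in which the scheme is accurate.

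The difficulty is visible for the integrated Brownian motion $dV_t=U_tdt$, $dU_t=dB_t$. Write $V_i$ for $V_{i\Delta}$, and put
$$d_i=\frac{V_i-2V_{i-1}+V_{i-2}}{\Delta^{3/2}},\qquad e_i=\frac{U_i-(V_i-V_{i-1})/\Delta}{\sqrt\Delta}.$$
If a particle is moved by the transition law conditioned on $V_i$, then its new position and its weight are
\begin{equation}\label{toy}
e_i=\tfrac12(d_i-e_{i-1}+\xi_i),\qquad w_i\propto\exp\{-\tfrac32(d_i-e_{i-1})^2\},
\end{equation}
with $\xi_i$ standard normal. The step $\Delta$ has disappeared. The weights do not become uniform as $\Delta\to0$, so there are $n$ rounds of strong selection on a fixed interval. This does no harm to $e_i$, which forgets its past in a few steps. When $p\ge2$, each particle also carries $p-1$ coordinates that move by only $\sqrt\Delta$ per step. Selection on $e_i$ removes their diversity in about $K$ steps, and it takes about $n$ steps to rebuild it.

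We turn this picture into theorems. We find the exact thresholds for $K$, and describe what the filter computes at the threshold and for fixed $K$. We also show that the coefficient $-1/2$ in \eqref{toy} is special to a single integration. For the highly degenerate diffusions of Iguchi et al.\ (2024), it is replaced by a matrix with an eigenvalue outside the unit disc, and the filter diverges.

Several earlier results are close. Bounds that are uniform in time hold for a fixed model under mixing conditions (Del Moral and Guionnet, 2001), or on time average under tightness and filter stability (van Handel, 2009). Our argument for $p=1$ follows the second pattern. Under mixing conditions the likelihood estimate has relative variance of order $n/K$ (C\'erou et al., 2011) and a lognormal limit (B\'erard et al., 2014), and genealogies coalesce over about $K$ steps (Koskela et al., 2020). These conditions do not hold uniformly in $\Delta$ for \eqref{model}. Crisan and Lyons (1997) obtain a filtering equation with branching noise by making particles branch on purpose. For noisy observations the weights become uniform as $\Delta\to0$, and the excess noise of multinomial resampling can be removed by a better rule (Chopin et al., 2022). Here it cannot be removed by any rule in the class we consider. Zhumekenov et al.\ (2026) construct filters for degenerate observations at fixed observation times. Golowich et al.\ (2026) prove worst case lower bounds for particle methods without look-ahead. We know of no earlier sharp threshold for hypoelliptic models.

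In Section~\ref{sec:models} we give the assumptions and three examples. In Section~\ref{sec:scheme} we recall the scheme and the filter. The main results are in Section~\ref{sec:main}, and higher degeneracy is treated in Section~\ref{sec:high}. All proofs are in the Supplementary material.

\section{Models}\label{sec:models}

We consider \eqref{model} on $[0,T]$, with smooth coefficients and a known initial value. The step is $\Delta=T/n$, and all limits are as $n\to\infty$ with $K=K_n$. Parameters are held fixed, as they are during one run of the filter. We assume the following.
\begin{itemize}
\item[\bf(C1)] $a(v,u)=a_0(v)+a_1(v)u$, and $\Gamma=\Gamma(v)$ is an invertible $p\times p$ matrix. The function $\sigma(v)=|a_1(v)\Gamma(v)|$ is positive and grows at most linearly.
\item[\bf(C2)] The solution does not explode, and $A$ grows at most linearly in $u$, locally uniformly in $v$.
\end{itemize}
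Positivity of $\sigma$ is the usual hypoellipticity condition. The drift $A$ may be nonlinear, and ergodicity is not needed.

\subsection{Notation}

Complete the unit row vector $a_1\Gamma/\sigma$ to an orthogonal matrix by a smooth $(p-1)\times p$ matrix $O(v)$. In the coordinates
$$\bar v=\int_0^v\frac{dv'}{\sigma(v')},\qquad y=\frac{a(v,u)}{\sigma(v)},\qquad z=O(v)\Gamma(v)^{-1}u,$$
the state $X=(\bar V,Y,Z)$ solves
\begin{equation}\label{normal}
d\bar V_t=Y_t\,dt,\qquad dY_t=b(X_t)\,dt+dB^Y_t,\qquad dZ_t=g(X_t)\,dt+dB^Z_t,
\end{equation}
with independent standard Brownian motions. The functions $b$ and $g$ are smooth and grow at most linearly in $z$, locally uniformly in $(\bar v,y)$. For $p=1$ there is no $Z$. As in the introduction, put
$$d_i=\frac{\bar V_i-2\bar V_{i-1}+\bar V_{i-2}}{\Delta^{3/2}},\qquad e_i=\frac{Y_i-(\bar V_i-\bar V_{i-1})/\Delta}{\sqrt\Delta},$$
where $\bar V_{-1}=\bar V_0-\Delta Y_0$. Given the data, $(e_i,Z_i)$ is an invertible affine function of $U_i$. We write $\mu(f)$ for $\int f\,d\mu$.

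\subsection{Likelihood and objectives}

The two objects to be computed are the likelihood $p(V_{1:n})$ and the filter $\pi_i$, which is the law of $(e_i,Z_i)$ given $V_{0:i}$. Both refer to the diffusion itself. The continuous path of $V$ determines $Y$, so the law $\bar\pi_t$ of $Z_t$ given $V_{[0,t]}$ is a classical nonlinear filter. It is the limit of the $z$-marginal of $\pi_i$ when $i\Delta\to t$.

\begin{definition}
Approximations $\Psi_i$ of $\pi_i$ are \emph{consistent} if
$$\Psi_i\{\psi(e)f(z)\}-\pi_i\{\psi(e)f(z)\}\to0\quad\mbox{in probability}$$
for all bounded Lipschitz functions $\psi$ and $f$, and all sequences $i=i_n$ with $i\Delta\to t\in(0,T]$.
\end{definition}

\subsection{Three examples}

The \emph{harmonic oscillator} has $a=u$ and a linear $A$. The \emph{FitzHugh--Nagumo model} has $a$ proportional to $v-v^3-u+I$ and an affine $A$. Both have constant noise and $p=1$, and both satisfy (C1) and (C2).

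The \emph{synaptic-conductance model} of Destexhe et al.\ (2001) is
$$dV_t=\{-G_L(V_t-V_L)-G_{E,t}(V_t-V_E)-G_{I,t}(V_t-V_I)+I\}\,dt,$$
where $V_E\ne V_I$, and $G_E$ and $G_I$ are independent Ornstein--Uhlenbeck processes. It satisfies (C1) and (C2) with $p=2$. Here $Y$ is the rescaled total current, and $Z$ describes how this current is split between excitation and inhibition. The variant with square root conductances in Ditlevsen and Samson (2019) has noise that depends on $u$, and is not covered.

\section{Discretization scheme and particle filter}\label{sec:scheme}

Let $\mathcal L$ be the generator of \eqref{model}. One step of the scheme of Ditlevsen and Samson (2019), with the covariance kept to leading order, takes $(v,u)$ to
\begin{equation}\label{scheme}
\Big(v+\Delta a+\tfrac{\Delta^2}2\mathcal La+a_1\Gamma\int_0^\Delta B_t\,dt,\quad u+\Delta A+\tfrac{\Delta^2}2\mathcal LA+\Gamma B_\Delta\Big).
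\end{equation}
Denote its densities by $p_\Delta$. We use the conditional proposal, which these authors recommend and which minimizes the variance of the incremental weights.

\begin{algo}[Particle filter]\label{algo}\rm
Start $K$ particles at the initial value, with weights $w_0^k=1/K$, and put $\hat p_0=1$. For $i=1,\dots,n$ do the following.
\begin{enumerate}
\item Draw ancestors $j_1,\dots,j_K$ and give them weights $\bar w^1,\dots,\bar w^K$.
\item Draw $U_i^k$ from $p_\Delta(\,\cdot\mid V_i,V_{i-1},U_{i-1}^{j_k})$, independently over $k$.
\item Let $w_i^k$ be $\bar w^kp_\Delta(V_i\mid V_{i-1},U_{i-1}^{j_k})$ divided by the sum of these numbers over $k$. Let $\hat p_i$ be $\hat p_{i-1}$ times this sum.
\end{enumerate}
The weighted empirical measure of the particles is $\Psi_i$, and the likelihood estimate is $\hat p_n$.
\end{algo}

\begin{itemize}
\item[\bf(SMC)] Given the particles and the data up to time $i-1$, the weights $\bar w^k\ge0$ are fixed, sum to one and are at most $C/K$. The ancestors are independent, and $\sum_k\bar w^kP(j_k=j)=w_{i-1}^j$ for all $j$.
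\end{itemize}
The original algorithm uses multinomial resampling at every step. Condition (SMC) also allows residual resampling, stratified resampling in any order, and skipping the resampling while all weights are below $C/K$. It does not cover systematic resampling.

\section{Theoretical properties of the particle filter}\label{sec:main}

\subsection{The thresholds}

\begin{theorem}\label{th:threshold}
Assume (C1), (C2) and (SMC).
\begin{itemize}
\item[(a)] If $p=1$, the filter is consistent if and only if $K\to\infty$.
\item[(b)] If $p\ge2$, the filter is consistent if and only if $K/n\to\infty$.
\item[(c)] For every $p$, $\hat p_n/p(V_{1:n})\to1$ in probability if and only if $K/n\to\infty$.
\end{itemize}
\end{theorem}

The cost of a run is of order $nK$. A second hidden coordinate thus raises the cost of consistent filtering from just above $n$ to just above $n^2$. This happens in every model of the class.

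\subsection{The critical regime}

\begin{theorem}\label{th:FV}
Assume (C1), (C2), multinomial resampling at every step, and $1/(K\Delta)\to\lambda\in(0,\infty)$. Every subsequence has a further subsequence along which the $z$-marginals of $\Psi_{\lfloor t/\Delta\rfloor}$ converge in finite dimensional distributions, jointly with $V$, to a continuous non-anticipating process $\mu_t$ of probability measures. For $f\in C_b^\infty(\R^{p-1})$,
\begin{equation}\label{FV}
d\mu_t(f)=\mu_t\big(g\cdot\nabla f+\tfrac12\nabla^2f\big)dt+\{\mu_t(bf)-\mu_t(b)\mu_t(f)\}\{dY_t-\mu_t(b)dt\}+dM_t(f),
\end{equation}
where $\nabla^2$ is the Laplacian, and $b$ and $g$ are evaluated at $(\bar V_t,Y_t,\cdot)$. Conditionally on $V$, the process $M(f)$ is a continuous martingale with
$$d\langle M(f)\rangle_t=(2+\sqrt3)\,\lambda\,\{\mu_t(f^2)-\mu_t(f)^2\}\,dt.$$
Jointly with this, $\log\{\hat p_n/p(V_{1:n})\}$ converges in law to
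$$\mathcal G+\int_0^T\{\mu_t(b)-\bar\pi_t(b)\}\{dY_t-\bar\pi_t(b)dt\}-\frac12\int_0^T\{\mu_t(b)-\bar\pi_t(b)\}^2dt,$$
where $\mathcal G\sim\mathcal N(-\tau^2/2,\tau^2)$ is independent of $V$ and $\tau^2=(1+\sqrt3)\lambda T$.
\end{theorem}

Without $M$, equation \eqref{FV} is the Kushner--Stratonovich equation for $\bar\pi$. The term $M$ is the sampling noise of Fleming and Viot (1979). Resampling with equal weights would give it the rate $\lambda$, so the effective number of particles is $K/(2+\sqrt3)$, whatever the model. We do not prove uniqueness for \eqref{FV}, and none of the other results relies on it.

For $p=1$ the two integrals vanish and the whole sequence converges. The error of the log-likelihood is then asymptotically normal with variance $(1+\sqrt3)n/K$. For the values $n=1000$ and $K=100$ used by Ditlevsen and Samson (2019), this expression is about 27.

\subsection{A fixed number of particles}

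\begin{theorem}\label{th:blind}
Assume (C1), (C2), multinomial resampling at every step, $p\ge2$ and $K$ fixed. The $z$-marginals of $\Psi_{\lfloor t/\Delta\rfloor}$ converge in finite dimensional distributions, jointly with $V$, to the point masses at $Z'_t$, where
$$dZ'_t=g(\bar V_t,Y_t,Z'_t)\,dt+dB'_t,\qquad Z'_0=Z_0,$$
and $B'$ is a Brownian motion independent of $V$.
\end{theorem}

The limit does not involve $b$, although $b$ is the only channel through which $Z$ affects the data. In the conductance model the filter therefore reproduces the total current, and simulates its split into excitation and inhibition without conditioning.

\subsection{Looking ahead}

The quadratic cost belongs to the algorithm and not to the filtering problem. Proposals that use later observations are well known (Doucet et al., 2006; Lin et al., 2013), and here very few such observations are needed. Move $Z$ as a Brownian motion. Draw $e_i$ from its Gaussian law given $e_{i-1}$ and $V_{0:\min(i+\ell,n)}$ in the model \eqref{normal} with $b=g=0$. Do not resample, and give each of the $K$ paths its importance weight with respect to $p_\Delta$.

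\begin{prop}\label{prop:look}
Assume (C1), (C2), $K\to\infty$ and $\ell\ge\log n/\{2\log(2+\sqrt3)\}$. For every $p$, the resulting approximation of $\pi_n$ is consistent, and the average weight divided by $p(V_{1:n})$ tends to one in probability.
\end{prop}

For $n=1000$ the condition on $\ell$ reads $\ell\ge3$.

\section{Higher degeneracy}\label{sec:high}

Suppose now that a single noise is integrated $\kappa$ times before it is observed:
\begin{equation}\label{chain}
dX^j_t=X^{j+1}_t\,dt\quad(0\le j<\kappa),\qquad dX^\kappa_t=b(X_t)\,dt+dB_t,\qquad V=X^0.
\end{equation}
Here $b$ is the sum of a linear function and a bounded Lipschitz function. The case $\kappa=2$ includes, after a linear change of variables, the generalized Langevin equation with a harmonic potential and one memory variable. The locally Gaussian scheme of Iguchi et al.\ (2024) amounts to freezing $b$ over each step and solving \eqref{chain} exactly. We run Algorithm~\ref{algo} on this scheme, with hidden coordinates $X^1,\dots,X^\kappa$ and multinomial resampling at every step.

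\begin{theorem}\label{th:explode}
For every $\kappa\ge2$ there are constants $\theta>0$ and $c>0$ with the following property. If $K\le n^\theta$, then with probability tending to one every particle at time $T$ is at distance at least $e^{cn}$ from $X_T$.
\end{theorem}

So Theorem~\ref{th:threshold}(a) fails for every $\kappa\ge2$. It fails even for $b=0$, where the scheme is exact and the error of the true filter tends to zero. We do not determine the best $\theta$.

The cause is that the conditional proposal is an unstable recursion. For $\kappa=2$ its matrix has the eigenvalue $-(13+\sqrt{145})/12\approx-2.09$. This parallels the unstable zeros of rapidly sampled linear systems (\AA str\"om et al., 1984). Kelly and Stuart (2019) prove accuracy of filters with this proposal under a contraction condition. Caffarel et al.\ (2024) show that unstable moves make diffusion Monte Carlo diverge for a fixed population size.

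\section{Supplementary material: Proofs of Theorems \ref{th:threshold}--\ref{th:explode} and Proposition \ref{prop:look}}

Let $P_0$ be the law of \eqref{normal} with $b=g=0$, which we call the reference model. Since there is no explosion, the law of the diffusion has density $L_T>0$ with respect to $P_0$, where
$$L_t=\exp\Big\{\int_0^t(b\,dY+g\cdot dZ)-\frac12\int_0^t(b^2+|g|^2)\,ds\Big\}.$$
The two laws of $V$ are thus equivalent, and we may draw the data from $P_0$, except in Section~\ref{sec:proofexplode}. Note that $\bar\pi_t(f)=E_0\{f(Z_t)L_t\mid V\}/E_0(L_t\mid V)$. Hence $\bar\pi_t$ is equivalent to Lebesgue measure for $t>0$. We write $\Ot(\Delta^\alpha)$ for a quantity bounded by $C\Delta^\alpha\log^Cn$. Convergence of random variables is in probability unless stated otherwise.

\subsection{Technical lemmas}

For a step from $x$ to $x'$ define $\zeta=(\varepsilon,\eta,\omega)$ by
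$$\varepsilon=\frac{\bar v'-\bar v-\Delta y}{\Delta^{3/2}},\qquad\eta=\frac{y'-y}{\sqrt\Delta},\qquad\omega=\frac{z'-z}{\sqrt\Delta}.$$
Then $d_i=e_{i-1}+\varepsilon_i$ and $e_i=\eta_i-\varepsilon_i$. Under $P_0$ the pairs $(\varepsilon_i,e_i)$ are independent, with density proportional to $\exp\{-2(\varepsilon^2-\varepsilon e+e^2)\}$, and they are independent of $Z$. In particular $\xi_i=2e_i-\varepsilon_i$ is standard normal and independent of $\varepsilon_i$, which gives \eqref{toy}.

The scheme \eqref{scheme} is driven by
$$\zeta^*=(\varepsilon^*,\eta^*,\omega^*)=\Big(\frac{a_1\Gamma\int_0^\Delta B_tdt}{\sigma\Delta^{3/2}},\ \frac{a_1\Gamma B_\Delta}{\sigma\sqrt\Delta},\ \frac{OB_\Delta}{\sqrt\Delta}\Big),$$
which has the law that $\zeta$ has under $P_0$. Let $r_i$ be the ratio of the density of $X_i$ given $X_{i-1}$ under the scheme to that under $P_0$. Let $\bar r_i$ be the same ratio for $V_i$ given $X_{i-1}$, and put $R_i=r_1\cdots r_i$.

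\begin{lemma}\label{lem:scheme}
Uniformly for $x$ in a compact set and $|\zeta^*|\le\log^2n$,
\begin{equation}\label{expansion}
\zeta=\zeta^*+\sqrt\Delta\,(b/2,b,g)(x)+\Ot(\Delta).
\end{equation}
Under $P_0$ we have $\max_i|\bar r_i-1|\to0$, $\max_i|R_i-L_{i\Delta}|\to0$ and $E_0|R_n-L_T|\to0$. Over $o(n)$ steps started in a compact set, the same holds uniformly with $L$ replaced by $1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:scheme}.}
The coordinates $y$ and $z$ are affine in $u$, and $v'-v=\Delta a+\frac12\Delta^2\mathcal La+\sigma\Delta^{3/2}\varepsilon^*$. Also $b=\mathcal Ly=\mathcal La/\sigma-a^2\sigma'/\sigma^2$ and $g=\mathcal Lz$. Taylor's formula gives \eqref{expansion}, and shows that the Jacobian of the bijection $\zeta^*\mapsto\zeta$ is the identity up to $\Ot(\Delta)$. Moreover $\varepsilon$ is a function of $\varepsilon^*$ alone.

The shift $(b/2,b,g)$ is the covariance matrix of $\zeta^*$ applied to $(0,b,g)$. For $|\zeta_i|\le\log n$ we therefore have
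$$r_i=1+\sqrt\Delta\,(b\,\eta_i+g\cdot\omega_i)+\Ot(\Delta),\qquad\bar r_i=1+\Ot(\sqrt\Delta).$$
Both laws give the event $|\zeta_i|>\log n$ a probability smaller than any power of $\Delta$. So the remainders in $r_i$, restricted to $|\zeta_i|\le\log n$, are martingale differences up to such an error, and their partial sums tend to zero. After stopping at the exit from a compact set, an expansion of the logarithm gives $\max_i|\log R_i-\log L_{i\Delta}|\to0$. Since $E_0R_n=E_0L_T=1$, Scheff\'e's lemma gives convergence in $L^1$. The argument over $o(n)$ steps is the same. \eop

We study the filter on a window of steps $1,\dots,N$, with data $\bV=V_{0:N}$, started from a deterministic weighted sample $\Psi_0$. There are two cases.
\begin{itemize}
\item[(W1)] The window starts at time $0$, and $N\Delta\to t\in(0,T]$.
\item[(W2)] The window starts later and its steps are renumbered. We have $N\to\infty$ and $N\Delta\to0$, and the laws of $(e,x)$ under $\Psi_0$ are tight.
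\end{itemize}
In a window, $E_0$ refers to the reference model with initial law $\Psi_0$. We write $p_0$ for its densities when $e_0=0$. We write $\E$ for the expectation when $\bV$ has density $p_0$ and the filter is run on these data. Put
$$h_i=\frac{p_0(V_{i+1:N}\mid X_i)}{p_0(V_{i+1:N}\mid V_{0:i})},\qquad G_i=\frac{p_0(V_i\mid X_{i-1})}{p_0(V_i\mid V_{0:i-1})},\qquad H_i=G_ih_i.$$
These are functions of $(e_{i-1},e_i,\bV)$. For $e_0=0$, let $\vartheta_i$ be the reference law of $(e_{i-1},e_i)$ given $\bV$, and let $\mathcal N_i$ be the reference law of $e_i$ given $V_{0:i}$.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(a)] For some $\delta>0$, the variables $H_i$ and $1/h_i$ are bounded in $L^{1+\delta}(P_0)$, uniformly in $1\le i\le N$ and in bounded $e_0$. The laws of $\bV$ for bounded $e_0$ are mutually contiguous.
\item[(b)] As $m\to\infty$, the expected total variation distance between $\vartheta_i$ and the law of $(e_{i-1},e_i)$ given $(X_{0:i-m},\bV)$ tends to zero, uniformly in $m\le i\le N$.
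\item[(c)] In case (W1), the averages of $\vartheta_i(H_i)$ over intervals of diverging length tend to $2+\sqrt3$ in $L^1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:gauss}.}
Let $\hat e_i$ and $I_i$ be the mean and the precision of $\mathcal N_i$. As a function of $e_i$, the density of the next $j$ observations is proportional to $\exp\{-J_j(e_i-\tilde e_i)^2/2\}$. For $j\ge1$, the variable $\sqrt{J_j}(\tilde e_i-e_i)$ is standard normal and independent of $X_{0:i}$. Both $I$ and $J$ iterate the map $x\mapsto4-4/(4+x)$, from $I_0=\infty$ and $J_0=0$. Both tend to $2\sqrt3$, and
\begin{equation}\label{J}
J_j=2\sqrt3\;\frac{1-\rho^{2j}}{1+\rho^{2j}},\qquad\rho=2-\sqrt3.
\end{equation}
Given $(e_{i-1},\bV)$, the variable $e_i$ is Gaussian with precision $4+J_{N-i}$, and its mean has slope $-2/(4+J_{N-i})$ in $e_{i-1}$. The slope is at most $1/2$ in modulus, which gives (b).

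We next compute $E_0H_i$ for $e_0=0$. Suppose that a standard normal variable is the sum of its conditional mean given some Gaussian data and of an independent residual $\alpha$ of variance $s^2$. The ratio of its posterior to its prior density is then $s^{-1}\exp\{-\alpha^2/(2s^2)+(\alpha+\beta)^2/2\}$, with $\beta\sim\mathcal N(0,1-s^2)$. Integration over $\beta$ gives $s^{-2}$, for every value of $\alpha$.

Both $G_i$ and $h_i$ are ratios of this kind. The residual for $G_i$ is $\alpha=e_{i-1}-E_0(e_{i-1}\mid V_{0:i})$. The variable $h_i$ depends only on $e_i-\hat e_i=(\xi_i-\alpha)/2$ and on later noise. Hence
$$E_0H_i=E_0\{E_0(G_i\mid\alpha)\,h_i\}=\Big(1+\frac3{I_{i-1}}\Big)\Big(1+\frac{J_{N-i}}{I_i}\Big),$$
which tends to $(1+\sqrt3/2)\cdot2=2+\sqrt3$ as $i$ and $N-i$ diverge. Also $E_0(1/h_i\mid X_{0:i})=1$.

Thus $H_i$ and $1/h_i$ are exponentials of quadratic polynomials in a standard Gaussian vector of fixed dimension. Their coefficients range over a compact set, at each point of which the mean is finite. Finiteness is a strict inequality for the eigenvalues of the quadratic part, and $e_0$ affects only the other terms. This proves the moment bound. Contiguity holds because the density of $\bV$ relative to $p_0$ is $h_0=\exp(e_0S-e_0^2J_N/2)$, with $S\sim\mathcal N(0,J_N)$.

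Finally, away from the ends of the window, $\vartheta_i(H_i)$ is asymptotic to a fixed continuous function of finitely many moving averages of the independent noise. Part (c) follows from the ergodic theorem and (a). \eop

Let the particles carry their ancestral lines, and put $\gamma_i=\{\hat p_i/p_0(V_{1:i})\}\Psi_i$. The total mass $\gamma_i(1)$ is a martingale of mean one when the data and the particles are revealed step by step. Hence $\max_i\gamma_i(1)$ is tight. For an integrable functional $F$ of the reference path, define
$$F_i=E_0(F\mid X_{0:i},\bV),\qquad\Lambda_i(F)=\gamma_i(h_iF_i/R_i).$$
Then
\begin{equation}\label{increment}
\Lambda_i(F)=\gamma_{i-1}(1)\sum_k\bar w^k\Phi^k,
\end{equation}
where $\Phi^k$ is $\bar r_iH_iF_i/R_i$ evaluated at particle $k$. The $\Phi^k$ are independent given $V$ and the earlier particles; write $E_{i-1}$ for this conditional expectation. By (SMC) and Bayes' formula, $E_{i-1}\Lambda_i(F)=\Lambda_{i-1}(F)$. This is the standard martingale of a Feynman--Kac particle system (Del Moral, 2004), with its test function written as a conditional expectation.

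The map $\Lambda_i$ is positive and linear, and functions of $\bV$ factor out of it. Moreover $\E\Lambda_0(F)=E_0F$. Therefore
\begin{equation}\label{L1}
\E|\Lambda_i(F)|\le E_0|F|,\qquad P\Big(\max_i|\Lambda_i(F)|>c\Big)\le E_0|F|/c.
\end{equation}
So $F$ may always be replaced by an $L^1$ approximation. We call a sequence $F=F^n$ \emph{tame} if, for some constant $C_*$, it is bounded by $C_*$ and vanishes unless
$$|e_0|\le C_*,\qquad C_*^{-1}\le R_j\le C_*,\qquad\bar r_j\le2\quad\mbox{for all }j\le N.$$
By Lemma~\ref{lem:scheme}, every uniformly integrable sequence is, for large $n$, arbitrarily close in $L^1$ to a tame one.

\begin{lemma}\label{lem:mart}
Let $K\to\infty$ and let $F$ be uniformly integrable.
\begin{itemize}
\item[(a)] If $j-i=o(K)$, then $\Lambda_j(F)-\Lambda_i(F)\to0$.
\item[(b)] If $N'\le N$ and $N'=\mathcal O(K)$, the processes $(\Lambda_{\lfloor sN'\rfloor}(F))_{s\le1}$ are tight. Their limits are continuous local martingales given $V$. For tame $F$, the predictable brackets converge jointly to the bracket of the limit.
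\item[(c)] Let $i\to\infty$. Let $\psi$ be a bounded function of $(e_{i-1},e_i,\bV)$, and suppose that $E_0|F-F_{i-m}|\to0$ for every fixed $m$. Then $\Lambda_j(\psi F)-\vartheta_i(\psi)\Lambda_j(F)\to0$ for $j=i-1$ and $j=i$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:mart}.}
By \eqref{L1} we may take $F$ tame in (a) and (b). Put $D_i=\Lambda_i(F)-\Lambda_{i-1}(F)$ and $q=2+\delta$. Apply the Marcinkiewicz--Zygmund inequality to \eqref{increment}, and then use $\bar w^k\le C/K$ and Jensen's inequality. This gives
\begin{align*}
E_{i-1}|D_i|^q&\le CK^{-q/2}\gamma_{i-1}(1)^q\sum_k\bar w^kE_{i-1}|\Phi^k|^q\\
&=CK^{-q/2}\gamma_{i-1}(1)^{q-1}\Lambda_{i-1}\big\{(\bar r_iH_i/R_i)^{q-1}|F_i|^q\big\}.
\end{align*}
The last factor has bounded mean, by \eqref{L1}, tameness and Lemma~\ref{lem:gauss}(a). Stop when $\gamma_i(1)$ first exceeds a level $C_1$, which happens with probability at most $1/C_1$. For the stopped martingale, Burkholder's inequality gives
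\begin{equation}\label{burk}
\E|\Lambda_j(F)-\Lambda_i(F)|^q\le C\{(j-i)/K\}^{q/2},
\end{equation}
where $C$ depends on $C_*$ and $C_1$ but not on the window. This proves (a). Since $q>2$, it also gives Kolmogorov's tightness criterion and Lyapunov's condition. Part (b) follows from the limit theorems for martingales (Jacod and Shiryaev, 2003, Sections VI.6 and IX.1).

For (c), replace $F$ by $F_{i-m}$ using \eqref{L1}, and replace $\Lambda_j$ by $\Lambda_{i-m}$ using (a). Now $\Lambda_{i-m}(\psi F_{i-m})=\Lambda_{i-m}\{E_0(\psi\mid X_{0:i-m},\bV)F_{i-m}\}$. By Lemma~\ref{lem:gauss}(b), this is close in $L^1$ to $\vartheta_i(\psi)\Lambda_{i-m}(F)$ when $m$ is large. A second use of (a) concludes. \eop

By truncation and Lemma~\ref{lem:gauss}(a), part (c) extends to $\psi=H_i$ for bounded $F$ in case (W1). It also extends to $\psi(e_i)/h_i$ when $F$ is a function of $X_{0:i}$. Since $\vartheta_i\{\psi(e_i)/h_i\}=\mathcal N_i(\psi)$, for such $F$ we get
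\begin{equation}\label{equil}
\gamma_i\{\psi(e)F/R_i\}-\mathcal N_i(\psi)\Lambda_i(F)\to0 .
\end{equation}
The main case is $F=f(Z_i)R_i$. For bounded $\psi$ and $F$, the errors in (c) are dominated by a multiple of the tight variable $\max_j\Lambda_j(1)$. So if the hypothesis of (c) holds on average over $i$, the conclusion holds on average too.

The next lemma says that the noise of the proposal cannot be avoided.

\begin{lemma}\label{lem:lower}
Let $K\to\infty$, let $N'\le N$ with $N'/K$ tending to a positive constant, and let $F$ be uniformly integrable. If $\max_{i\le N'}|\Lambda_i(F)-\Lambda_0(F)|\to0$, then
$$\frac1{N'}\sum_{i<N'}\Lambda_i(|F_i|)\to0.$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:lower}.}
We first bound the bracket from below for an arbitrary tame $F$. Under the proposal, $\chi^*=\sgn(2\eta^*-3\varepsilon^*)$ is a fair sign, independent of the ancestor. For any function $\varsigma$ of $(X_{0:i-1},\bV)$ with $|\varsigma|\le1$, the conditional variance of $\Phi^k$ is therefore at least $\{E_{i-1}(\Phi^k\chi^*\varsigma)\}^2$. By \eqref{increment} and the Cauchy--Schwarz inequality over $k$,
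$$E_{i-1}D_i^2\ge K^{-1}\Lambda_{i-1}(F_i\chi^*\varsigma)^2.$$
Put $\chi_i=E_0(\sgn\xi_i\mid e_{i-1},\bV)$ and choose $\varsigma=\sgn(F_{i-1}\chi_i)$. By \eqref{expansion}, $\chi^*=\sgn\xi_i$ with probability tending to one. Also $\sum_iE_0(F_i-F_{i-1})^2\le C_*^2$. On average over $i$ we may thus replace $\Lambda_{i-1}(F_i\chi^*\varsigma)$ by $\Lambda_{i-1}(|F_{i-1}||\chi_i|)$. By Lemma~\ref{lem:mart}(c) we may replace this in turn by $\vartheta_i(|\chi_i|)\Lambda_{i-1}(|F_{i-1}|)$.

Let $2\le i<N$. Given $(e_{i-1},\bV)$, the variable $\xi_i=2e_i+e_{i-1}-d_i$ is Gaussian with variance at most one. Its mean has slope $1-4/(4+J_{N-i})\ge3/7$ in $e_{i-1}$. Under $\vartheta_i$, the variable $e_{i-1}$ is Gaussian with variance at least $1/8$. Hence $\vartheta_i(|\chi_i|)\ge c$ for an absolute constant $c>0$, and
$$\sum_{i\le N'}E_{i-1}D_i^2\ge\frac{c^2N'}K\Big\{\frac1{N'}\sum_{i<N'}\Lambda_i(|F_i|)\Big\}^2-o_P(1).$$

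Now approximate the $F$ of the lemma by a tame sequence. By \eqref{L1}, the limits of its martingale have a small oscillation with high probability. They are continuous local martingales, so their brackets are also small with high probability. The last display and \eqref{L1} give the result. \eop

\subsection{Proof of Theorem \ref{th:threshold}, sufficiency}

Let $i\Delta\to t>0$. We have $\pi_i(\psi f)=E_0(\psi fL_{i\Delta}\mid V_{0:i})/E_0(L_{i\Delta}\mid V_{0:i})$. Replace $f(Z)L$ by its value $m$ steps earlier and apply Lemma~\ref{lem:gauss}(b). Every integrable function of $V_{[0,t]}$ is an $L^1$ limit of functions of $V_{0:i}$. It follows that
\begin{equation}\label{exact}
\pi_i(\psi f)-\mathcal N_i(\psi)\bar\pi_t(f)\to0,\qquad\frac{p(V_{1:i})}{p_0(V_{1:i})}\to E_0(L_t\mid V)>0.
\end{equation}

\emph{The case $K/n\to\infty$.} Take the window (W1) with $N=i$, and $F=\psi(e_N)f(Z_N)R_N$. Then $\Lambda_N(F)=\gamma_N(\psi f)$ and $\Lambda_0(F)=E_0(F\mid\bV)$. Their difference tends to zero by Lemma~\ref{lem:mart}(a). Lemma~\ref{lem:scheme} allows us to replace $R_N$ by $L_{N\Delta}$. This proves consistency of the filter and, with $\psi=f=1$, of the likelihood estimate.

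\emph{The case $p=1$ and $K\to\infty$.} By the previous case we may assume $K\le n^2$. By \eqref{expansion}, and as long as its conditions hold, one step of a particle has the following form for any $p$:
\begin{equation}\label{step}
\begin{gathered}
\varepsilon^*=d_i-e_{i-1}-\tfrac12\sqrt\Delta\,b+\Ot(\Delta),\qquad w_i\propto\bar w\exp\{-\tfrac32(\varepsilon^*)^2\},\\
e_i=\tfrac12(\varepsilon^*+\xi^*)+\tfrac12\sqrt\Delta\,b+\Ot(\Delta),\qquad Z_i=Z_{i-1}+\Delta g+\sqrt\Delta\,\omega^*+\Ot(\Delta^{3/2}).
\end{gathered}
\end{equation}
Here $\xi^*$ and $\omega^*$ are standard normal and independent of the weights. With probability tending to one, all the $|d_i|$ and $|\xi^*|$ are at most $\log n$. Stop when this fails or when the true path leaves a large compact set. By induction every particle then has $|e_i|\le3\log n$, so \eqref{step} applies.

The new weights decrease with $|\varepsilon^*|$. By Chebyshev's association inequality, the $w_i$-average of $|\varepsilon^*|$ is at most its $\bar w$-average. Let $m_i$ be the mean of $\Psi_i(|e|)$ on the event that we have not stopped. Then $m_i\le\frac12(m_{i-1}+E_0|d_i|+1)+o(1)$, so $m_i$ is bounded uniformly in $i$, $n$ and $K$.

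Now restart at step $i-N$, with $N\to\infty$ and $N=o\{\min(K,n)\}$, and condition on the past. With arbitrarily high probability we are in case (W2), with a bounded true value of $e_0$. By contiguity we may work under $\E$. Lemma~\ref{lem:mart}(a) gives $\gamma_N(1)=\Lambda_N(R_N)=\Psi_0(h_0)+o_P(1)$, which is bounded away from zero in probability. By \eqref{equil}, $\Psi_N(\psi)-\mathcal N_N(\psi)\to0$. By Lemma~\ref{lem:gauss}(b), the restarted $\mathcal N_N$ and the original $\mathcal N_i$ merge. Consistency follows from \eqref{exact}. \eop

\subsection{Proof of Theorem \ref{th:threshold}, necessity}

The measure $\mathcal N_i$ is Gaussian, with a tight mean and a variance tending to $1/(2\sqrt3)$. It cannot be approximated by a bounded number of atoms. So consistency implies $K\to\infty$, which completes (a).

For (b), assume that the filter is consistent and that $K/n$ has a finite limit along a subsequence. Fix a non-constant bounded Lipschitz function $f$.

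\emph{First case: the limit is positive.} Take the window (W1), ending at time $t$. Let $s\le t$ and $i=\lfloor s/\Delta\rfloor$. We claim that
\begin{equation}\label{claim}
\Lambda_i\{u(Z_s,V)L_s\}-\gamma_i(1)\,\bar\pi_s\{u(\cdot,V)\}\to0
\end{equation}
whenever $u(Z_s,V)L_s$ is integrable, where $V$ is the path on $[0,t]$. If $u$ is a bounded Lipschitz function of $z$ times a bounded function of $V$, this follows from \eqref{equil}, \eqref{exact} and consistency. Sums of such functions are dense, so \eqref{L1} gives the general case.

Let $F=\{f(Z_t)-\bar\pi_t(f)\}L_t$. By the Markov property, $F_i$ converges in $L^1$ to a variable $u(Z_s,V)L_s$. Since $E_0(F\mid V)=0$, we have $\bar\pi_s\{u(\cdot,V)\}=0$. Thus $\Lambda_i(F)\to0$ for each $s$, and by Lemma~\ref{lem:mart}(b) the convergence is uniform. By Lemma~\ref{lem:lower}, the average of $\Lambda_i(|F_i|)$ tends to zero.

Now $E_0|F_i-F|$ is small when $s$ is near $t$, and $\Lambda(|F|)$ has continuous limits. Hence $\Lambda_N(|F|)\to0$. By \eqref{claim} with $s=t$, and because $\bar\pi_t(|f-\bar\pi_tf|)>0$, this forces $\gamma_N(1)\to0$. But $\gamma_N(1)=\Lambda_N(R_N)$. For small $t$, the variable $R_N$ is close in $L^1$ both to $1$ and to a tame functional with $C_*=2$. Then \eqref{L1} and \eqref{burk} show that $\gamma_N(1)>1/2$ with probability at least $1/2$. This is a contradiction.

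\emph{Second case: $K=o(n)$.} Take the window of the last $N=K$ steps. By consistency, $\Psi_i(f)\to\bar\pi_T(f)$ throughout the window, and the same holds for $f^2$. At the start of the window, the laws of $(e,x)$ under the particle measure are tight in probability. We can therefore fix a deterministic sequence of pasts such that
\begin{itemize}
\item (W2) holds and the true $e_0$ is bounded;
\item $\Psi_0(|f-\Psi_0f|)$ is bounded away from zero;
\item the average of $|\Psi_i(f)-\Psi_0(f)|$ over the window tends to zero in conditional probability.
\end{itemize}
By contiguity the last property holds under $\E$ as well.

Let $F=f(Z_0)-\Psi_0(f)$. In this window $R_i\to1$ and $Z_i-Z_0\to0$. So \eqref{equil} gives $\Lambda_i(F)=\gamma_i(1)\{\Psi_i(f)-\Psi_0(f)\}+o_P(1)$ when $i\to\infty$. By Lemma~\ref{lem:mart}(b), $\Lambda(F)$ tends to zero uniformly. By Lemma~\ref{lem:lower}, the continuous limits of $\Lambda(|F|)$ vanish identically. In particular $\Lambda_0(|F|)=\Psi_0(h_0|F|)\to0$. This is impossible, because $h_0$ is bounded below in probability on bounded sets of $e_0$. Part (b) is proved.

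For (c), take $N=n$ and $F=R_n$, and suppose that $\hat p_n/p(V_{1:n})\to1$. Given $V$, the process $\Lambda_i(F)/\Lambda_0(F)$ is a non-negative martingale of mean one, and its final value tends to one. By Scheff\'e's lemma and Doob's inequality it tends to one uniformly in $i$.

If $K\to\infty$ and $K=\mathcal O(n)$ along a subsequence, apply Lemma~\ref{lem:lower} with $N'=\min(K,n)$. It gives $\Lambda_0(F)\to0$, against \eqref{exact}. If $K$ is bounded along a subsequence, then $E_0|F_1-F_0R_1|\to0$ gives
$$\Lambda_1(F)/\Lambda_0(F)=\sum_k\bar w^kh_1(e_1^k)+o_P(1).$$
Given $V$, the $e_1^k$ are asymptotically independent Gaussian variables of variance $1/4$, and $h_1$ is a Gaussian function with precision tending to $2\sqrt3$. So the sum does not tend to one. \eop

\subsection{Proof of Theorem \ref{th:FV}}

\emph{Step 1: limits.} Take $N=n$. By Lemma~\ref{lem:mart}(b) there is a subsequence along which $V$ and the processes $\Lambda_{\lfloor t/\Delta\rfloor}(F)$ converge jointly, for $F$ in a countable dense subset of $L^1(P_0)$. By \eqref{L1} they then converge for every fixed $F\in L^1(P_0)$. The limits $\Lambda_t(F)$ are continuous local martingales given $V$, and they satisfy \eqref{L1}. Functions of $V$ factor out, and $\Lambda_t(F)=\Lambda_t(F_t)$, where $F_t=E_0(F\mid X_{[0,t]},V)$.

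For a function $\phi(x,l)$ put $\tilde\nu_t(\phi)=\Lambda_t\{\phi(X_t,L_t)\}$, and put $\nu_t(f)=\tilde\nu_t(lf)$. By \eqref{equil}, $\tilde\nu_t(\phi)$ is the limit of $\gamma_i\{\phi(X_i,R_i)/R_i\}$ for $i=\lfloor t/\Delta\rfloor$. The mean measures are tight, so $\tilde\nu_t$ and $\nu_t$ are random measures, and $\gamma_i$ converges to $\nu_t$. Since $\gamma_i$ uses no later data, $Y$ is a Brownian motion in the filtration of $(V,\tilde\nu)$. The bound on $\max_i\gamma_i(1)$ shows that $\nu_t(1)$ is almost surely essentially bounded in $t$.

\emph{Step 2: brackets.} With multinomial resampling the $\Phi^k$ are identically distributed, so
$$E_{i-1}D_i^2=K^{-1}\big\{\gamma_{i-1}(1)\,\Lambda_{i-1}(\bar r_iH_iF_i^2/R_i)-\Lambda_{i-1}(F)^2\big\}.$$
Let $F$ be bounded and vanish unless $L$ stays in a given compact subset of $(0,\infty)$. It is the $L^1$ limit of a tame sequence, to which we apply this formula. When $i\Delta\to s$, the bounded variables $\bar r_iF_i^2/R_i$ converge to $F_s^2/L_s$. By Lemma~\ref{lem:mart}(c), $H_i$ can be taken out as the factor $\vartheta_i(H_i)$.

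The remaining factor converges to $\nu_s(1)\Lambda_s(F_s^2/L_s)$. It is bounded by a tight variable and is asymptotically continuous in probability in $s$. We may therefore freeze it on short time intervals and apply Lemma~\ref{lem:gauss}(c) on each of them. This gives
\begin{equation}\label{bracket}
d\langle\Lambda(F)\rangle_s=\lambda\big\{(2+\sqrt3)\,\nu_s(1)\Lambda_s(F_s^2/L_s)-\Lambda_s(F)^2\big\}ds.
\end{equation}
If $|F|\le C\min(1,L_t)$, then $F_s^2/L_s\le C^2E_0(L_t/L_s\mid X_{[0,s]},V)$ for $s\le t$, and this bound has mean $C^2$. By dominated convergence, \eqref{bracket} holds on $[0,t]$ for such $F$ too.

\emph{Step 3: the linear equation.} Let $\phi$ be smooth with compact support in $\R^{p+1}\times(0,\infty)$, and put $F^t=\phi(X_t,L_t)$. For consecutive points $s<t$ of a dyadic partition of $[0,T]$,
\begin{equation}\label{split}
\tilde\nu_t(\phi)-\tilde\nu_s(\phi)=\Lambda_s(F^t-F^s)+\{\Lambda_t(F^t)-\Lambda_s(F^t)\}.
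\end{equation}
Let $\mathcal A$ be the generator of $(X,L)$ under $P_0$, and let $\mathcal B=\partial_y+bl\partial_l$. Expand $F^t-F^s$ by the It\^o--Taylor formula. The iterated integrals that involve $Z$ have mean zero given $(X_{[0,s]},V)$. So the first term in \eqref{split} equals
$$\tilde\nu_s(\mathcal A\phi)(t-s)+\tilde\nu_s(\mathcal B\phi)(Y_t-Y_s)+\tfrac12\tilde\nu_s(\mathcal B^2\phi)\{(Y_t-Y_s)^2-(t-s)\},$$
up to an error of order $(t-s)^{3/2}$ in $L^1$. The coefficients are adapted, continuous in probability, and bounded by $C\sup_s\Lambda_s(1)$. As the mesh tends to zero, the sum of these terms converges to $\int\tilde\nu_s(\mathcal A\phi)ds+\int\tilde\nu_s(\mathcal B\phi)dY_s$.

The second terms in \eqref{split} join into a continuous local martingale given $V$. Apply \eqref{bracket} to the differences $F^t-F^{t'}$ that arise from two partitions. This shows that these martingales form a Cauchy sequence as the mesh tends to zero. Their limit $\tilde M(\phi)$ satisfies
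\begin{gather*}
d\tilde\nu_t(\phi)=\tilde\nu_t(\mathcal A\phi)dt+\tilde\nu_t(\mathcal B\phi)dY_t+d\tilde M_t(\phi),\\
d\langle\tilde M(\phi)\rangle_t=\lambda\{(2+\sqrt3)\nu_t(1)\tilde\nu_t(\phi^2/l)-\tilde\nu_t(\phi)^2\}dt.
\end{gather*}
Being a martingale given $V$, the process $\tilde M(\phi)$ has zero covariation with $Y$.

Next let $\phi$ be $lf(z)$ times smooth cutoffs in $x$ and $\log l$, and remove the cutoffs. We work on the event that $(\bar V,Y)$ stays in a given compact set; its indicator factors out of $\Lambda$. On this event $|b|+|g|\le C(1+|z|)$. By Gronwall's lemma, $\exp(\alpha|Z_t|^2)$ has bounded mean on this event under the law of the diffusion, for some $\alpha>0$. Hence, by \eqref{L1},
\begin{equation}\label{expmom}
\int_0^T\nu_t\{\exp(\alpha|z|^2)\}\,dt<\infty .
\end{equation}
Dominated convergence now gives
\begin{equation}\label{zakai}
d\nu_t(f)=\nu_t(g\cdot\nabla f+\tfrac12\nabla^2f)dt+\nu_t(bf)dY_t+d\tilde M_t(lf),
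\end{equation}
and the martingales for $f_1$ and $f_2$ have covariation $\lambda\{(2+\sqrt3)\nu_t(1)\nu_t(f_1f_2)-\nu_t(f_1)\nu_t(f_2)\}dt$.

\emph{Step 4: normalization.} Put $\mu_t=\nu_t/\nu_t(1)$ as long as $\nu_t(1)>0$. Equation \eqref{zakai} with $f=1$ gives
$$d\log\nu_t(1)=\mu_t(b)dY_t-\tfrac12\mu_t(b)^2dt+\{(1+\sqrt3)\lambda\}^{1/2}d\beta_t-\tfrac12(1+\sqrt3)\lambda\,dt.$$
Here $\beta$ is a Brownian motion given $V$, and so is independent of $V$. By Jensen's inequality,
$$\mu_t(b)^2\le C\big[1+\log^+\nu_t\{\exp(\alpha|z|^2)\}+|\log\nu_t(1)|\big].$$
With \eqref{expmom}, this linear growth bound shows that $\log\nu_t(1)$ does not explode. Thus $\nu_t(1)>0$ on $[0,T]$, and the particle measures converge to $\mu_t$.

It\^o's formula for the quotient $\nu_t(f)/\nu_t(1)$ gives \eqref{FV}. No extra drift appears, because the covariation above vanishes for $f_1=1$ and $f_2=f-\mu_t(f)$. Finally, $\hat p_n/p(V_{1:n})$ converges to $\nu_T(1)/E_0(L_T\mid V)$. The classical formula $\log E_0(L_T\mid V)=\int\bar\pi_t(b)dY_t-\frac12\int\bar\pi_t(b)^2dt$ gives the last assertion. A change of the law of $V$ alone does not affect statements that are conditional on $V$. \eop

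\subsection{Proof of Theorem \ref{th:blind}}

Multinomial resampling gives all particles the parent $j$ with probability $(w^j)^K$, and these probabilities sum to at least $K^{1-K}$. It can therefore be realized as follows. Toss an independent coin with success probability $K^{-K}/2$. On success, choose one common parent, with probabilities proportional to $(w^j)^K$. Otherwise draw the ancestors from the remaining law. Both laws are Lipschitz functions of $w$.

The successes cut the run into cycles. Each cycle starts from one common parent and ends by choosing the next one. With probability tending to one, all cycles have length at most $\log^2n$, and all the $d_i$, $\xi^*$ and $\omega^*$ are at most $\log n$ in norm. The probability of the opposite event is smaller than any power of $\Delta$. Condition on $V$ and on the coins, and stop when the true path or a common parent leaves a compact set. Then \eqref{step} applies and $|e_i|\le3\log n$. Every particle is within $\Ot(\sqrt\Delta)$ of the last common parent.

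Fix the genealogy and the variables $\xi^*$ within a cycle, and replace all its variables $\omega^*$ by zero. This changes each $Z$ by $\Ot(\sqrt\Delta)$. By \eqref{step}, it changes each $e$ and each log-weight by $\Ot(\Delta)$. Hence the conditional law of the genealogy, given the noise, is within $\Ot(\Delta)$ in total variation of a law that does not depend on the $\omega^*$.

Let $S$ be the sum of the $\omega^*$ along the line that joins the two common parents. It follows that, given the earlier cycles, $S$ has mean $\Ot(\Delta)$. Its covariance is the length of the cycle times the identity, up to $\Ot(\Delta)$. There are at most $n$ cycles, so the accumulated mean of the variables $\sqrt\Delta\,S$ is $\Ot(\sqrt\Delta)$. By the martingale central limit theorem, their partial sums converge, conditionally on $V$, to a standard Brownian motion $B'$.

The last equation of \eqref{step} and Gronwall's lemma show that the common line converges to $Z'$ up to the stopping time. Since $g$ grows at most linearly in $z$, the process $Z'$ does not explode, and the stopping can be removed. \eop

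\subsection{Proof of Proposition \ref{prop:look}}

Let $Q$ be the density of the reference law of the path given $V_{0:n}$ with respect to the proposal. The weight of a path is $p_0(V_{1:n})QR_n$. Given $e_{i-1}$, the variable $e_i$ has precision $4+J_{n-i}$ under the first law, and $4+J_{\min(\ell,n-i)}$ under the second. Hence, by \eqref{J},
$$E_0\log Q=\frac12\sum_{i\le n-\ell}\log\frac{4+J_{n-i}}{4+J_\ell}\le n\rho^{2\ell}\le1.$$
Also $E_0Q^{-1}=1$, so $Q$ is tight under $P_0$.

Let $F=\psi(e_n)f(Z_n)R_n$. The average of $QF$ over the $K$ paths is unbiased for $E_0(F\mid V_{0:n})$. The part with $Q|F|\le C$ has conditional variance at most $C^2/K$. The other part has $L^1$ norm at most $E_0(|F|;Q|F|>C)$, which is small for large $C$ by uniform integrability. Lemma~\ref{lem:scheme} and \eqref{exact} conclude the proof. \eop

\subsection{Proof of Theorem \ref{th:explode}}\label{sec:proofexplode}

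\emph{Step 1: the error recursion.} Divide coordinate $j$ by $\Delta^{\kappa-j+1/2}$. For $b=0$, a step multiplies the rescaled state by the upper triangular matrix with entries $1/(l-j)!$, $0\le j\le l\le\kappa$. It then adds a Gaussian vector with the positive definite covariance
$$\Sigma_{jl}=\frac1{(2\kappa+1-j-l)\,(\kappa-j)!\,(\kappa-l)!}.$$
Let $\mathsf F$ be the block of that matrix with $j,l\ge1$. Put $\mathsf H=(1/l!)_{1\le l\le\kappa}$, $\mathsf g=(\Sigma_{j0}/\Sigma_{00})_{1\le j\le\kappa}$ and $\mathsf A=\mathsf F-\mathsf g\mathsf H$. The drift adds $\sqrt\Delta\,b$ times a fixed vector.

Let $\mathsf e_i\in\R^\kappa$ be the rescaled difference between a particle and the true state. As long as $|X_t|\le\log n$, every line of descent satisfies
\begin{equation}\label{error}
\begin{gathered}
\mathsf e_i=\mathsf A_\Delta\mathsf e_{i-1}+\xi_i-\xi_i^0+\mathcal O(1),\\
w_i\propto\exp\{-\varepsilon_i^2/(2\Sigma_{00})\},\qquad\varepsilon_i=\varepsilon_i^0-\mathsf H_\Delta\mathsf e_{i-1}+\mathcal O(1).
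\end{gathered}
\end{equation}
The matrices $\mathsf A_\Delta=\mathsf A+\mathcal O(\Delta)$ and $\mathsf H_\Delta=\mathsf H+\mathcal O(\Delta)$ absorb the linear part of $b$. The variables $\varepsilon_i^0$ and $\xi_i^0$ come from the true Brownian motion and are common to all particles, and $\xi_i$ is the noise of the proposal. All three are independent, with fixed non-degenerate Gaussian laws. The condition $|X_t|\le\log n$ holds on $[0,T]$ with probability tending to one.

We have
$$\operatorname{tr}\mathsf A=\kappa-\sum_{j=1}^\kappa\binom\kappa j\frac{2\kappa+1}{2\kappa+1-j}.$$
This is $-1/2$ for $\kappa=1$ and $-13/6$ for $\kappa=2$. For $\kappa\ge3$ it is less than $\kappa+1-2^\kappa<-\kappa$. So $\mathsf A$ has spectral radius greater than one for all $\kappa\ge2$. For large $n$, the matrix $\mathsf A_\Delta$ therefore has a unit left eigenvector $\mathsf l$, possibly complex, whose eigenvalue has modulus at least some fixed $\alpha>1$.

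The pair $(\mathsf H,\mathsf F)$ is observable. Indeed, the numbers $\mathsf H\mathsf F^j\mathsf e$, $0\le j<\kappa$, are the successive unit increments of the polynomial $\sum_{l=1}^\kappa\mathsf e^lt^l/l!$, and they all vanish only if $\mathsf e=0$. Since $\mathsf A=\mathsf F-\mathsf g\mathsf H$, the pair $(\mathsf H,\mathsf A)$ is observable too. So is $(\mathsf H_\Delta,\mathsf A_\Delta)$, uniformly for large $n$.

\emph{Step 2: the particles form at most $2^\kappa$ clusters.} Put $r_K=\sqrt{\log2K}$, and consider $\kappa$ consecutive steps, starting from any configuration. With conditional probability at least $1/2$, two things happen. All proposal noises are at most $Cr_K$. Also, no particle with weight below $1/(4\kappa K^2)$ times the largest weight is chosen as an ancestor after any of these steps.

On this event, each surviving line has $|\varepsilon_i|$ within $Cr_K$ of its minimum over the particles, at each of the $\kappa$ steps. Consider two surviving lines for which the signs of these $\varepsilon_i$ agree. By \eqref{error}, their difference $\mathsf d_i$ satisfies $\mathsf d_i=\mathsf A_\Delta\mathsf d_{i-1}+\mathcal O(r_K)$ and $\mathsf H_\Delta\mathsf d_{i-1}=\mathcal O(r_K)$ at each step. By observability, $\mathsf d_i=\mathcal O(r_K)$. The resampled particles thus lie in $2^\kappa$ balls of radius $Cr_K$.

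\emph{Step 3: the true state escapes.} The next true noise $\xi^0$ is independent of these balls. Let $C_1$ be a large constant. Choose a real unit vector whose image under $\mathsf l$ has modulus at least $1/2$. Place $2^\kappa+1$ points along it, starting at the origin, with a spacing that is a large multiple of $r_K$. For at least one of these points, the following holds. If $\xi^0$ falls within distance one of it, and the proposal noises are at most $Cr_K$, then every new particle has $|\mathsf l\mathsf e|\ge C_1r_K$. This event has conditional probability at least $c\exp(-Cr_K^2)$.

With conditional probability at least $1/2$, all noises in the $j$th subsequent step are at most $Cjr_K$, for every $j\le\lceil\log^2n\rceil$. Then, whatever the resampling does, every particle satisfies
$$|\mathsf l\mathsf e|\ge\alpha^j\Big(C_1-C\sum_{m\ge1}m\alpha^{-m}\Big)r_K\ge\alpha^jr_K$$
after $j$ of these steps, provided that $C_1$ was chosen large enough.

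\emph{Step 4: repetition.} An attempt consisting of Steps 2 and 3 uses $\mathcal O(\log^2n)$ observations. It succeeds with conditional probability at least $cK^{-C_2}$, for a constant $C_2$. If $K\le n^\theta$ with $\theta<1/C_2$, then some attempt succeeds before step $n/2$, with probability tending to one.

With probability tending to one, all noises of the whole run are at most $\log n$. After a success, $\min_k|\mathsf l\mathsf e^k|$ exceeds every power of $n$. By \eqref{error} it then keeps growing, and it is at least $\alpha^{n/2}$ at step $n$. Undoing the rescaling costs only a power of $n$. \eop

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item \AA str\"om, K. J., Hagander, P. and Sternby, J. (1984) Zeros of sampled systems. \emph{Automatica}, 20, 31--38.
\item B\'erard, J., Del Moral, P. and Doucet, A. (2014) A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19, no.\ 94.
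\item Caffarel, M., Del Moral, P. and de Montella, L. (2024) On the mathematical foundations of diffusion Monte Carlo. Preprint.
\item C\'erou, F., Del Moral, P. and Guyader, A. (2011) A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 629--649.
\item Chopin, N., Singh, S. S., Soto, T. and Vihola, M. (2022) On resampling schemes for particle filters with weakly informative observations. \emph{Ann. Statist.}, 50, 3197--3222.
\item Crisan, D. and Lyons, T. (1997) Nonlinear filtering and measure-valued processes. \emph{Probab. Theory Related Fields}, 109, 217--244.
\item Del Moral, P. (2004) \emph{Feynman--Kac Formulae}. Springer.
\item Del Moral, P. and Guionnet, A. (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 155--194.
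\item Destexhe, A., Rudolph, M., Fellous, J.-M. and Sejnowski, T. J. (2001) Fluctuating synaptic conductances recreate in vivo-like activity in neocortical neurons. \emph{Neuroscience}, 107, 13--24.
\item Ditlevsen, S. and Samson, A. (2014) Estimation in the partially observed stochastic Morris--Lecar neuronal model with particle filter and stochastic approximation methods. \emph{Ann. Appl. Stat.}, 8, 674--702.
\item Ditlevsen, S. and Samson, A. (2019) Hypoelliptic diffusions: filtering and inference from complete and partial observations. \emph{J. R. Statist. Soc. B}, 81, 361--384. arXiv:1707.04235.
\item Doucet, A., Briers, M. and S\'en\'ecal, S. (2006) Efficient block sampling strategies for sequential Monte Carlo methods. \emph{J. Comput. Graph. Statist.}, 15, 693--711.
\item Fleming, W. H. and Viot, M. (1979) Some measure-valued Markov processes in population genetics theory. \emph{Indiana Univ. Math. J.}, 28, 817--843.
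\item Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
\item van Handel, R. (2009) Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.}, 119, 3835--3861.
\item Iguchi, Y., Beskos, A. and Graham, M. M. (2024) Parameter inference for degenerate diffusion processes. \emph{Stochastic Process. Appl.}, 174. arXiv:2307.16485.
\item Jacod, J. and Shiryaev, A. N. (2003) \emph{Limit Theorems for Stochastic Processes}, 2nd edn. Springer.
\item Kelly, D. and Stuart, A. M. (2019) Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. \emph{Chinese Ann. Math. Ser. B}, 40, 811--842.
\item Koskela, J., Jenkins, P. A., Johansen, A. M. and Span\`o, D. (2020) Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. \emph{Ann. Statist.}, 48, 560--583.
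\item Lin, M., Chen, R. and Liu, J. S. (2013) Lookahead strategies for sequential Monte Carlo. \emph{Statist. Sci.}, 28, 69--94.
\item Pokern, Y., Stuart, A. M. and Wiberg, P. (2009) Parameter estimation for partially observed hypoelliptic diffusions. \emph{J. R. Statist. Soc. B}, 71, 49--73.
\item Samson, A. and Thieullen, M. (2012) A contrast estimator for completely or partially observed hypoelliptic diffusion. \emph{Stochastic Process. Appl.}, 122, 2521--2552.
\item Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A. and Kantas, N. (2026) Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.
\end{list}}

\end{document}
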